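# Minimax Bounds for Adaptive Inverse Reinforcement Learning from Restart Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adaptive inverse reinforcement learning (IRL) without access to gradients or intermediate iterates. A forward learner runs stochastic gradient descent (SGD) with Gaussian gradient noise, and restarts whenever its noisy gradient falls below a threshold. The inverse learner sees only the starting point and the length of each run. We prove that, for any sufficiently small fixed step size, these data determine the cost within a class of smooth non-convex costs with nondegenerate critical points. For $s$-smooth costs on $\mathbb R^N$, $s>2$, the minimax uniform error on a ball after $n$ runs has exact order $n^{-s/(2s+N)}$. This is a logarithmic factor better than the uniform rate of regression from noisy function values. We also show that for a noise-free gradient flow, two different strongly convex costs can have identical run times from every starting point.

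## I. Introduction

A forward learner minimizes a non-convex cost by SGD, and starts afresh each time its gradient looks small. An inverse learner records where each run begins and how many steps it lasts. Is this enough to reconstruct the cost? We show that it is, and determine how many runs are needed.

### A. Context

Adaptive IRL estimates a cost $J$ while another agent is optimizing it. Krishnamurthy and Yin [2] do this by feeding the agent's noisy gradients to a passive Langevin algorithm. Snow and Krishnamurthy [1] study its finite-sample behavior, and [3] develops a Malliavin gradient estimator for it. All of these methods observe the forward learner's trajectory.

The forward learner of [1, Algorithm 1] restarts when the norm of its noisy gradient drops below a threshold $c_{\rm opt}$. There the rule keeps the observed gradients from vanishing, and the inverse learner ignores the restart times. But those times depend on $J$, and they can remain visible when the trajectory is hidden. For example, a server may send an initial model to a client and see only how long the client takes to finish.

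### B. Relation to Earlier Work

*1) Determination by slopes.* The probability of stopping immediately reveals the slope $|\nabla J|$. The slope determines a smooth convex function bounded below, up to a constant [4], and does so stably [6]. See [7] for recent work. For non-convex functions, the theorem of Daniilidis and Salas [5] also needs the values at all critical points, and their Example 3.2 shows that this hypothesis cannot simply be dropped. In the plane, the related uniqueness problem is known as shape from shading [8]. The idea of comparing two functions along descent curves, including those of their sum, comes from this literature. Our result holds in every dimension and needs no critical values.

The rate appears to be new even for convex costs. The squared slope has only $s-1$ derivatives, so inserting a standard regression estimate into the stability bound of [6] gives at best the smaller exponent $(s-1)/(2s-2+N)$.

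*2) Inference from stopped processes.* One-dimensional diffusions are reconstructed from exit-time laws in [9], [10]. In [11] a diffusivity is inferred from killing positions. In our problem the final position is hidden, and the stopping rule itself depends on the unknown cost.

### C. Main Result and Proof Technique

*Main Result (Informal):* Starting points and run lengths determine $J$, and the optimal uniform error has order $n^{-s/(2s+N)}$. To attain it, one only needs to know whether each run made zero, one, or more updates.

*Proof Technique:* Runs of length zero give the slope. Runs of length one give the signs of the curvature at critical points, and a rigidity argument then identifies $J$. The estimator refines a pilot estimate by averaging along thin tubes around its gradient flow. The errors decay geometrically away from the finitely many critical points, so no logarithm appears. For the lower bound, a reflection symmetry limits the Fisher information in the entire run length.

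### D. Organization

Section II gives the model. Sections III and IV state the main results, and Section V treats a noise-free learner. Sections VI and VII give the tools and the structure of the upper bound. All remaining proofs are in the Appendix.

## II. The Forward Learner and the Observed Data

### A. Re-Initializing SGD

A run starts at $\theta_0=X\sim\pi_0$ and evolves as
$$
g_k=\nabla J(\theta_k)+\xi_k,\qquad \theta_{k+1}=\theta_k-\eta g_k,\qquad \tau=\min\{k\ge0:|g_k|<c_{\rm opt}\}. \tag{1}
$$
The $\xi_k$ are i.i.d. $\mathcal N(0,\sigma^2I)$, with density $\varphi$. This is the inner loop of [1, Algorithm 1] with Gaussian noise.

The inverse learner knows $\pi_0$ and $\eta,\sigma,c_{\rm opt}>0$. It observes independent pairs $(X_i,\tau_i)$, $i\le 2n$, including runs with $\tau_i=0$. The factor two is for sample splitting. Write
$$p_k^J(x)=\mathbb P(\tau=k\mid X=x).$$

### B. Assumptions

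Fix $s>2$, and let $\ell$ be the largest integer strictly below $s$. Let $[J]_s$ be the $(s-\ell)$-Hölder seminorm of $D^\ell J$. Derivatives are measured in operator norm. Let $B_R$ be the closed ball of radius $R$ about the origin.

For constants $L,m,b,\mu>0$, the class $\mathcal J$ consists of all $J\in C^\ell(\mathbb R^N)$ with $\min J=0$ that satisfy A1–A3.

- **A1** (Smoothness). $\|D^jJ\|_\infty\le L$ for $2\le j\le\ell$, and $[J]_s\le L$.
- **A2** (Dissipativity). $\langle x,\nabla J(x)\rangle\ge m|x|^2-b$ for all $x$.
- **A3** (Nondegeneracy). $|\nabla J(x)|+\sigma_{\min}(\nabla^2J(x))\ge\mu$ for all $x$, where $\sigma_{\min}$ is the least singular value.

We reconstruct $J$ on $\Theta=B_R$, for any fixed $R\ge1+\sqrt{b/m}$.

- **A4** (Restarts). The density $\pi_0$ is bounded, has a finite first moment, and is bounded away from zero on $B_{R+1}$.

*Discussion of assumptions:* A2 is the dissipativity condition of [1]. A3 is a strong Morse condition in the sense of [12]. It allows multiple local minima, saddles and local maxima. The normalization $\min J=0$ fixes the additive constant, which (1) cannot see.

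We write $\|f\|_A=\sup_A|f|$ and $\operatorname{osc}f=\sup_\Theta f-\inf_\Theta f$. Positive constants $c,C$ may depend on the fixed model parameters, but never on $n$ or on $J\in\mathcal J$.

## III. Main Result I. Run Lengths Determine the Cost

**Theorem 1 (Identifiability).** *There is $\eta_0>0$, depending only on $N,s,L,\mu,\sigma,c_{\rm opt}$, such that the following holds for $0<\eta\le\eta_0$. If $J_1,J_2\in\mathcal J$ satisfy*
$$p_0^{J_1}=p_0^{J_2}\quad\text{and}\quad p_1^{J_1}=p_1^{J_2}\quad\text{on }\Theta,$$
*then $J_1=J_2$ on $\Theta$. If $J_1$ has only one critical point, the first equality suffices, for every $\eta>0$.*

The theorem concerns the discrete algorithm at a fixed step size. Since $\eta_0$ does not depend on $R$, equality of the run-length laws on $\mathbb R^N$ gives equality of the costs on $\mathbb R^N$. In particular, timing reveals which local minimum is deepest.

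## IV. Main Result II. Reconstruction at the Minimax Rate

### A. Reconstruction Procedure

Put $Q(v)=\mathbb P(|v+\xi_0|<c_{\rm opt})=q(|v|^2)$, so that $p_0^J=Q(\nabla J)$. Lemma 1 below shows that $q'<0$.

Fix a smooth kernel $K$ supported in $B_1$, with integral one and vanishing moments of orders $1,\dots,\ell$. Let $K_h=h^{-N}K(\cdot/h)$ and
$$
h=n^{-1/(2s+N)},\qquad \gamma=\min\Big\{\frac{s-2}{2},\frac1{8N}\Big\},\qquad h_j=2^{-\gamma j}h .
$$
The constant $\delta\in(0,1)$ is fixed in Section VII. The procedure follows the standard pattern of a pilot estimate and a correction on fresh data.

**Algorithm 1. Cost Reconstruction from Run Lengths**

1. *Pilot.* For $k=0,1$, compute
$$\hat p_k(x)=\frac1n\sum_{i\le n}K_h(x-X_i)\frac{\mathbf 1\{\tau_i=k\}}{\pi_0(X_i)}.$$
Let $\tilde J$ minimize $\max_{k=0,1}\|\hat p_k-K_h*p_k^{J'}\|_\Theta$ over $J'\in\mathcal J$.

2. *Grid.* Let $F_t$ be the flow of $-\nabla\tilde J$. Put $r=|\nabla\tilde J|$ and $a=2q'(r^2)$. Partition $\Theta$ into $\Theta_0=\{r\le h\}$ and $\Theta_j=\{2^{j-1}h<r\le2^jh\}$, $j\ge1$. Choose maximal $\delta h_j$-separated sets $\mathcal N_j\subset\Theta_j$.

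3. *Tube averages.* For $x\in\mathcal N_j$, set
$$\Phi_x(y)=\int_0^1K_{h_j}(F_{-t}y-x)\det DF_{-t}(y)\,dt,$$
$$\hat D(x)=\tilde J(x)-\tilde J(F_1x)+\frac1n\sum_{i>n}\Phi_x(X_i)\,\frac{\mathbf 1\{\tau_i=0\}-p_0^{\tilde J}(X_i)}{a(X_i)\pi_0(X_i)} .$$

4. *Fit.* Return a minimizer $\hat J\in\mathcal J$ of
$$\Delta(J')=\max_j\max_{x\in\mathcal N_j}2^{\gamma j}\big|\hat D(x)-J'(x)+J'(F_1x)\big| .$$

For measurability, each minimizer may be replaced by the first element of a fixed countable dense subset of $\mathcal J$ that comes within $h^s$ of the minimum. This changes only constants.

### B. Finite-Sample Bounds

**Theorem 2 (Upper bound).** *Assume A1–A4 and $\eta\le\eta_0$. For all $n\ge2$, $u\ge1$ and $J\in\mathcal J$,*
$$
\mathbb P\Big(\|\hat J-J\|_\Theta>C\,u\,n^{-s/(2s+N)}\Big)\le e^{-u}+\frac1n .
$$
*Moreover, $\sup_{J\in\mathcal J}\mathbb E\|\hat J-J\|_\Theta\le Cn^{-s/(2s+N)}$.*

**Theorem 3 (Lower bound).** *Assume A1–A4, $\max(m,\mu)<L$ and $\eta L\le1$. Every estimator $\hat J$ based on the complete data $(X_i,\tau_i)_{i\le2n}$ satisfies*
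$$
\sup_{J\in\mathcal J}\mathbb E\|\hat J-J\|_{L^1(\Theta)}\ge c\,n^{-s/(2s+N)} .
$$
*The same bound holds for the loss $\operatorname{osc}(\hat J-J)$, which does not depend on the normalization of $J$.*

*Bound Discussion:* For costs normalized by $\min J=0$, the minimax rate is therefore $n^{-s/(2s+N)}$ in every $L^p(\Theta)$, $1\le p\le\infty$. By comparison, the optimal uniform rate for $s$-smooth regression from noisy values is $(\log n/n)^{s/(2s+N)}$ [13].

The exponent has a simple explanation. A perturbation $w$ changes $p_0^J$ by a multiple of $\langle\nabla J,\nabla w\rangle$, to first order. At a critical point, a bump of width $h$ and height $h^s$ thus gives a signal of size $h\cdot h^{s-1}$, as in regression. Regression pays a logarithm because it has about $h^{-N}$ equally hard locations. Here the number of hardest locations is bounded.

The constants are not practical. They involve $1/|q'|$, which is exponentially large when $|\nabla J|$ exceeds the threshold by many multiples of $\sigma$. One constant comes from a compactness argument. We also make no claim of computational efficiency.

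## V. A Noise-Free Learner Can Have a Twin

Let $J$ be smooth and strongly convex. Let $T_J(x)$ be the time that its gradient flow takes to go from $x$ to the stopping set $\Omega=\{|\nabla J|\le1\}$. Clearly $T_J$ cannot determine $J$ inside $\Omega$. It can also fail outside $\Omega$, where the learner moves.

**Proposition 1.**

*(i) For every $N\ge2$ there are smooth costs $J_\pm$, with Hessians uniformly as close to $I$ as desired, such that $T_{J_+}=T_{J_-}$ on $\mathbb R^N$ and $J_+-J_-$ is nonconstant outside $\Omega$.*

*(ii) Let $N=2$, and suppose $J|_{\partial\Omega}$ has only nondegenerate critical points. Then the smooth strongly convex costs with run time $T_J$ have at most two distinct restrictions to $\mathbb R^2\setminus\Omega$, up to additive constants.*

## VI. Preliminaries for the Proofs

Put $\alpha=\min(1,s-2)$.

**Lemma 1 (Stopping probabilities).** *The function $q$ is smooth and $q'<0$. The functions $p_0^J,p_1^J$ are Lipschitz, uniformly over $\mathcal J$. Wherever $|\nabla J|\le L$,*
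$$
p_1^J=p_0^J(1-p_0^J)+\eta\,\kappa(|\nabla J|^2)\,\langle\nabla J,\nabla^2J\,\nabla J\rangle+O(\eta^{1+\alpha}), \tag{2}
$$
*where $\kappa=-2q'(1-q-2\sigma^2q')>0$. The implied constant depends only on $N,s,L,\sigma,c_{\rm opt}$.*

**Lemma 2 (Critical points).** *The class $\mathcal J$ is compact under local uniform $C^2$ convergence. The critical set $Z$ of any $J\in\mathcal J$ lies in $B_{R-1}$ and has at most $C$ points. For $x\in\Theta$, $\operatorname{dist}(x,Z)\le C|\nabla J(x)|$.*

**Lemma 3 (Summation along the flow).** *Let $\tilde J\in\mathcal J$, let $F_t$ be the flow of $-\nabla\tilde J$, and put $r=|\nabla\tilde J|$. For every $\rho>0$:*

*(a) For each $x\in\Theta$, at most $C$ integers $k\ge0$ satisfy $\rho<r(F_kx)\le2\rho$.*

*(b) For every $v\in C^1(\Theta)$,*
$$
\operatorname{osc}v\le C\sup_{x\in\Theta}\sum_{k\ge0:\ r(F_kx)>\rho}|v(F_kx)-v(F_{k+1}x)|+C\rho\|\nabla v\|_\Theta .
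$$

**Lemma 4 (Interpolation).** *If $[v]_s\le2L$ and $0<t\le1$, then $\|\nabla v\|_{B_{R+t}}\le C(t^{-1}\operatorname{osc}v+t^{s-1})$.*

## VII. Proof of Theorem 2. Outline and Final Step

The proof controls the pilot, then the tube averages, and finally sums the errors along the flow. Since $\mathcal J$ is bounded on $\Theta$, we may assume that $n$ is large.

**Lemma 5 (Pilot).** *There is an event $\mathcal E$, determined by the first $n$ runs, with $\mathbb P(\mathcal E)\ge1-1/n$, on which*
$$G:=\|\nabla(J-\tilde J)\|_{B_{R+2h}}\le C(h\log n)^{s-1}.$$

**Lemma 6 (Tube averages).** *On $\mathcal E$, conditionally on the first $n$ runs, $\mathbb P(\Delta(J)>C_\delta uh^s)\le e^{-u}$ for all $u\ge1$.*

Let $v=\hat J-J$. Since $\Delta(\hat J)\le\Delta(J)$, we have $|v(x)-v(F_1x)|\le2^{1-\gamma j}\Delta(J)$ on $\mathcal N_j$. Each $x\in\Theta_j$ lies within $\delta h_j$ of $\mathcal N_j$ and has $r(x)\le2^jh$. Also, $F_1$ is $e^L$-Lipschitz and maps $\Theta$ into itself. Hence, for $x\in\Theta$ with $r(x)>0$,
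$$
|v(x)-v(F_1x)|\le\Big(\frac h{r(x)}\Big)^{\gamma}\big(2\Delta(J)+C\delta h\|\nabla v\|_\Theta\big).
$$

Take $\rho=\delta h$. By Lemma 3(a), the sum of $(h/r(F_kx))^\gamma$ over all $k$ with $r(F_kx)>\rho$ is at most $C\delta^{-\gamma}$. Lemma 3(b), followed by Lemma 4 with $t=h$, gives
$$
\operatorname{osc}v\le C\delta^{-\gamma}\Delta(J)+C\delta^{1-\gamma}(\operatorname{osc}v+h^s),
$$
with $C$ independent of $\delta$. Fix $\delta$ so that $C\delta^{1-\gamma}\le1/2$. Then $\operatorname{osc}v\le C(\Delta(J)+h^s)$.

Both $J$ and $\hat J$ attain their minimum value zero in $\Theta$. So $v$ has a zero in $\Theta$, and $\|v\|_\Theta\le\operatorname{osc}v$. Lemmas 5 and 6 now give the tail bound. Integrating it, with $\|v\|_\Theta\le C$ and $1/n\le h^s$, gives the bound in expectation. ∎

## VIII. Conclusion

The threshold restart rule of [1] exposes the whole cost function through timing, at minimax rate $n^{-s/(2s+N)}$. Two questions remain open. We do not know whether the step-size restriction in Theorem 1 is needed for costs with several critical points. Also, our lower bound uses even costs, and long runs may allow faster local rates near costs without symmetry.

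## Appendix

### A. Proofs of the Preliminary Lemmas

**Proof of Lemma 1.** The noncentral chi-square formula gives $q(t)=\mathbb E\beta_P$, where $P$ is Poisson with mean $t/(2\sigma^2)$ and $\beta_i=\mathbb P(\chi^2_{N+2i}<c_{\rm opt}^2/\sigma^2)$. So $q$ is smooth, and $q'(t)=\mathbb E(\beta_{P+1}-\beta_P)/(2\sigma^2)<0$.

All derivatives of $Q$ are bounded, since $Q$ is a Gaussian convolution of an indicator. By A1, $\nabla p_0^J=\nabla^2J\,\nabla Q(\nabla J)$ is bounded and $\alpha$-Hölder on $\mathbb R^N$. Conditioning on the first gradient gives
$$
p_1^J(x)=\int_{|g|\ge c_{\rm opt}}\varphi(g-\nabla J(x))\,p_0^J(x-\eta g)\,dg, \tag{3}
$$
so $p_1^J$ is uniformly Lipschitz too.

To obtain (2), insert $p_0^J(x-\eta g)=p_0^J(x)-\eta\langle g,\nabla p_0^J(x)\rangle+O(|\eta g|^{1+\alpha})$ into (3). Then use $\nabla Q(v)=2q'(|v|^2)v$ and
$$
\int_{|g|\ge c_{\rm opt}}g\,\varphi(g-v)\,dg=(1-Q(v))v-\sigma^2\nabla Q(v).\qquad∎
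$$

**Proof of Lemma 2.** A2 gives $Z\subset B_{R-1}$. Thus $J$ and $\nabla J$ vanish at a point of $B_{R-1}$. A1 and Arzelà–Ascoli give relative compactness, and the conditions defining $\mathcal J$ pass to limits.

By A1, there is a constant $d_0>0$ such that $\|\nabla^2J(x)-\nabla^2J(y)\|\le\mu/4$ whenever $|x-y|\le d_0$. Suppose $|\nabla J(x)|\le\min(\mu/2,\mu d_0/4)$. By A3, the map
$$y\mapsto y-\nabla^2J(x)^{-1}\nabla J(y)$$
is a $\frac12$-contraction of the ball $B(x,d_0)$ into itself. So this ball contains exactly one critical point, at distance at most $4|\nabla J(x)|/\mu$ from $x$. In particular $Z$ is $d_0$-separated, which bounds its size. For all other $x\in\Theta$, use $\operatorname{dist}(x,Z)\le2R$. ∎

**Proof of Lemma 3.** By A2, every ball $B_{R'}$ with $R'\ge R$ is forward invariant.

(a) A1 gives $r(F_ty)\ge e^{-Lt}r(y)$ for $t\ge0$. So after each index in question, $\tilde J$ drops by at least $e^{-2L}\rho^2$ in one time unit. The values $\tilde J(F_kx)$ at these indices are therefore $e^{-2L}\rho^2$-separated. By Lemma 2 and A1, each lies within $C\rho^2$ of one of at most $C$ critical values. This bounds their number.

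(b) By (a), and since $r$ is bounded on $\Theta$, there is a first $k$ with $r(F_kx)\le\rho$. Then $F_kx$ is within $C\rho$ of a critical point $z$. Telescoping gives $|v(x)-v(z)|\le A$, where $A$ is the supremum in the statement plus $C\rho\|\nabla v\|_\Theta$. The set $v(\Theta)$ is an interval, and it is covered by at most $C$ intervals of length $2A$. ∎

**Proof of Lemma 4.** Given $x\in B_{R+t}$, choose a ball of radius $t$ inside $\Theta$ with center $x_0$ within $2t$ of $x$. Let $P$ be the degree-$\ell$ Taylor polynomial of $v-v(x_0)$ at $x$. On that ball, $|P|\le\operatorname{osc}v+Ct^s$. Rescaling and equivalence of norms on polynomials give $t|\nabla P(x)|\le C(\operatorname{osc}v+t^s)$. ∎

### B. Proof of Theorem 1

Since $q'<0$, the first equality gives $|\nabla J_1|=|\nabla J_2|$ on $\Theta$. So the two costs share a critical set $Z$. With $S=J_1+J_2$ and $w=J_1-J_2$,
$$\langle\nabla S,\nabla w\rangle=0\quad\text{on }\Theta. \tag{4}$$

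*Step 1: $\nabla^2S$ is invertible on $Z$.* Fix $z\in Z$ and let $H_i=\nabla^2J_i(z)$. If $Z=\{z\}$, then $z$ minimizes both costs. Both $H_i$ are then positive definite by A3, and the claim follows.

In general, expanding the squared slopes at $z$ gives $H_1^2=H_2^2$. Hence $(H_1+H_2)H_1=H_2(H_1+H_2)$, so the kernel of $H_1+H_2$ is $H_1$-invariant. Suppose this kernel is nonzero. Then it contains a unit vector $u$ with $H_1u=\lambda u$ and $H_2u=-\lambda u$. By A3, after exchanging the costs if necessary, $\lambda\ge\mu$.

At $x=z+tu$,
$$
\langle\nabla J_i,\nabla^2J_i\nabla J_i\rangle=(-1)^{i-1}\lambda^3t^2+O(t^{2+\alpha}).
$$
Fix $t\in(0,1]$, depending only on $N,s,L,\mu$, so that the error is at most $\mu^3t^2/2$. Then $x\in\Theta$ and $|\nabla J_i(x)|\le L$. By (2),
$$p_1^{J_1}(x)-p_1^{J_2}(x)\ge c\eta-C\eta^{1+\alpha},$$
where $c,C$ depend only on the parameters listed in the theorem. This is positive for $\eta\le\eta_0$, a contradiction.

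*Step 2: $S$ has no other critical points.* Let $Z_S=\{\nabla S=0\}$. By A2, $Z_S\subset B_{R-1}$. Take $x\in Z_S$ and solve $\dot y=\nabla w(y)$ with $y(0)=x$. While $y$ is in the interior of $\Theta$, differentiating (4) gives
$$
\frac d{dt}\nabla S(y)=\nabla^2S(y)\nabla w(y)=-\nabla^2w(y)\,\nabla S(y).
$$
This is a linear equation for $\nabla S(y)$ with zero initial value. So the orbit stays in $Z_S$ for all $t\ge0$.

Along the orbit, $w$ is bounded and has derivative $|\nabla w|^2$. The orbit therefore has a limit point $z$ with $\nabla w(z)=\nabla S(z)=0$, so $z\in Z$. By Step 1, $z$ is isolated in $Z_S$. A connected subset of $Z_S$ whose closure contains $z$ must equal $\{z\}$. Hence $x=z$, and $Z_S=Z$.

*Step 3: $w$ is constant.* The flow of $-\nabla S$ maps $\Theta$ into itself by A2, and preserves $w$ by (4). Every orbit has a limit point in $Z_S=Z$. So the interval $w(\Theta)$ lies in the finite set $w(Z)$, and $w$ is constant on $\Theta$. Both costs have minimum zero on $\Theta$, so the constant is zero. ∎

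### C. Proofs of the Estimation Lemmas

Let $w=J-\tilde J$. On $B_{R+1}$, Taylor's theorem gives
$$
p_0^J-p_0^{\tilde J}=a\langle\nabla\tilde J,\nabla w\rangle+O(|\nabla w|^2). \tag{5}
$$
There $|a|\ge c$, and $a\nabla\tilde J$ is $C$-Lipschitz. Note also that $nh^N=h^{-2s}$.

**Proof of Lemma 5.** Each summand of $\hat p_k(x)$ has mean $K_h*p_k^J(x)$. Its absolute value and second moment are at most $Ch^{-N}$, and it is $Ch^{-N-1}$-Lipschitz in $x\in\Theta$. Apply Bernstein's inequality on a grid of mesh $h^{s+N+1}$, which has polynomially many points. With probability at least $1-1/n$,
$$\max_{k=0,1}\|\hat p_k-K_h*p_k^J\|_\Theta\le Ch^s\sqrt{\log n}.$$
Call this event $\mathcal E$. On it, the definition of $\tilde J$ gives
$$
\max_{k=0,1}\|K_h*(p_k^J-p_k^{\tilde J})\|_\Theta\le Ch^s\sqrt{\log n}. \tag{6}
$$

*Consistency.* By (6) and Lemma 1, $\|p_k^J-p_k^{\tilde J}\|_\Theta\le Ch$ for $k=0,1$. Both $p_0^J(x)$ and $p_1^J(x)$ are continuous in $J\in\mathcal J$, the latter by (3) and dominated convergence. Compactness and Theorem 1 therefore give $\operatorname{osc}w\to0$, uniformly on $\mathcal E$ and over $J$.

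*Rate.* Put $t=\max\{2h,(\operatorname{osc}w)^{1/s}\}$, which tends to zero uniformly. Lemma 4 gives $G\le Ct^{s-1}$. Let $w_h=K_h*w$. Moving the Lipschitz factor $a\nabla\tilde J$ outside the convolution costs $O(hG)$, so (5) and (6) imply
$$
\|\langle\nabla\tilde J,\nabla w_h\rangle\|_\Theta\le C\big(h^s\sqrt{\log n}+ht^{s-1}+t^{2s-2}\big).
$$
The left side bounds $|w_h(x)-w_h(F_1x)|$ on $\Theta$. Apply Lemma 3(b) to $w_h$ with $\rho=t^2$. By part (a), the sum has at most $C\log(1/t)$ terms. Since $|w-w_h|\le Ch^s$,
$$
\operatorname{osc}w\le C\log(1/t)\big(h^s\sqrt{\log n}+ht^{s-1}+t^{2s-2}\big)+Ct^{s+1}.
$$

If $t>h\log n$, then $\operatorname{osc}w=t^s$ and $h^s\sqrt{\log n}\le ht^{s-1}$. Dividing by $t^s$ gives
$$1\le C(h/t)\log(1/t)+Ct^{s-2}\log(1/t)+Ct.$$
The last two terms tend to zero because $s>2$. So in either case $t\le Ch\log n$. ∎

**Proof of Lemma 6.** Fix $x\in\mathcal N_j$. A change of variables gives, for bounded measurable $f$,
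$$
\int\Phi_xf=\int_0^1\!\!\int K_{h_j}(y-x)f(F_ty)\,dy\,dt. \tag{7}
$$
Thus $\Phi_x$ is supported in $B_{R+h}$, and $\|\Phi_x\|_{L^1}\le C$.

*Bias.* By (5) and (7), the conditional mean of the empirical average in $\hat D(x)$ is
$$
\int K_{h_j}(y-x)\,[w(y)-w(F_1y)]\,dy+O(G^2).
$$
The term $w(y)$ integrates to $w(x)+O(h_j^s)$.

The map $F_1$ inherits the Hölder regularity $s-1$ of $\nabla\tilde J$, with uniform bounds. Let $P$ be its Taylor polynomial of degree $\ell-1$ at $x$. For $|y-x|\le h_j$ we have $|F_1y-P(y)|\le Ch^{s-1}\le h$. Both points therefore lie in $B_{R+2h}$, and
$$|w(F_1y)-w(P(y))|\le CGh^{s-1}.$$
The function $w\circ P$ has bounded Hölder norm of order $s$ on $B(x,1)$. So its kernel average is $w(F_1x)+O(h_j^s)$.

By Lemma 5, $G^2+Gh^{s-1}\le Ch^{s+\gamma}$. Since $\Theta_j$ is nonempty, $h\le C2^{-j}$. Altogether,
$$
|\mathbb E\hat D(x)-J(x)+J(F_1x)|\le C2^{-\gamma j}h^s. \tag{8}
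$$

*Fluctuation.* We claim that, in one time unit, a flow line spends time at most $C2^{-j}$ in $B(x,h_j)$. If $r(x)\le2Lh_j$, then $2^j\le C$ and the claim is trivial. Otherwise $r(x)/2\le r\le3r(x)/2$ on the ball. There $\tilde J$ varies by at most $3r(x)h_j$, and it decreases along the flow at rate at least $r(x)^2/4$. The time is thus at most $12h_j/r(x)$, which proves the claim for $j\ge1$. The case $j=0$ is trivial.

The Jacobians are bounded, so
$$\|\Phi_x\|_\infty\le C2^{-j}h_j^{-N}\le C2^{-j/2}h^{-N}.$$
Since $\|\Phi_x\|_{L^1}\le C$, each summand of $\hat D(x)$ has absolute value and second moment at most $C2^{-j/2}h^{-N}$. As $\gamma\le1/8$, Bernstein's inequality gives, for $u\ge1$,
$$
\mathbb P\big(|\hat D(x)-\mathbb E\hat D(x)|>u2^{-\gamma j}h^s\big)\le2\exp(-cu2^{j/4}).
$$

By Lemma 2, $\Theta_j$ is covered by $C$ balls of radius $C2^jh$. Hence $|\mathcal N_j|\le C_\delta4^{Nj}$. Summing over all $j$ and $x$ gives total probability at most $C_\delta e^{-cu/2}$. Combine this with (8) and rescale $u$. ∎

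### D. Proof of Theorem 3

Fix $\lambda\in(\max(m,\mu),L)$. Take an even smooth function $\psi:\mathbb R^N\to[0,1]$, supported in $B_{1/2}$, with $\psi(0)=1$. For $t\in[0,1]$, put
$$
W(x)=\varepsilon h^s\big(1-\psi(x/h)\big),\qquad J_t(x)=\tfrac\lambda2|x|^2+tW(x).
$$
For small $\varepsilon$, independent of $n$, each $J_t$ is even and belongs to $\mathcal J$. Also $|\nabla W|\le C\varepsilon h^{s-1}\mathbf 1_{B_h}$. In either loss, $J_0$ and $J_1$ are at distance at least $c\varepsilon h^s$.

Below, $\mathbb P_y$ and $\mathbb E_y$ refer to a run on $J_t$ started at $y$. Constants do not depend on $t$ or $\varepsilon$.

*Step 1: Run lengths have geometric tails.* We have $\mathbb E_y|\theta_1|\le(1-\eta\lambda)|y|+C_1$. Set
$$R_1=\frac{2C_1}{\eta\lambda},\qquad p_*=q(L^2R_1^2),\qquad a_1=\frac{p_*}{2C_1},\qquad V(y)=1+a_1|y|.$$
The stopping probability is at least $p_*$ on $B_{R_1}$. Hence
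$$
\mathbb E_y[V(\theta_1)\mathbf 1_{\tau\ge1}]\le
\begin{cases}1-p_*/2+a_1(1-\eta\lambda)|y|,&|y|\le R_1,\\ 1+a_1(1-\eta\lambda/2)|y|,&|y|>R_1.\end{cases}
$$
Both expressions are at most $\varrho V(y)$ for a constant $\varrho<1$. Iterating,
$$\mathbb P_y(\tau\ge k)\le\varrho^kV(y). \tag{9}$$

*Step 2: Reflection.* We claim that for $|y|\le1$ and bounded $f$,
$$
|\mathbb E_y[\xi_0f(\tau)]|\le C|y|\,\big(\mathbb E_yf(\tau)^2\big)^{1/2}. \tag{10}
$$
Consider the finite sequences $\mathbf g=(g_0,\dots,g_\tau)$ whose last term, and no other, has norm below $c_{\rm opt}$. On this space the run has density
$$
\Lambda_y(\mathbf g)=\prod_{k\le\tau}\varphi\Big(g_k-\nabla J_t\big(y-\eta\textstyle\sum_{i<k}g_i\big)\Big).
$$
Evenness gives $\Lambda_y(-\mathbf g)=\Lambda_{-y}(\mathbf g)$, and negating $\mathbf g$ does not change $\tau$. Let $\mathcal L=\log(\Lambda_y/\Lambda_{-y})$. Using this symmetry and $|A-B|\le\frac12(A+B)|\log(A/B)|$, we get
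$$
2|\mathbb E_y[g_0f(\tau)]|=\Big|\int g_0f(\tau)(\Lambda_y-\Lambda_{-y})\Big|\le\mathbb E_y\big[|g_0|\,|\mathcal L|\,|f(\tau)|\big].
$$

The Gaussian means in $\Lambda_y$ and $\Lambda_{-y}$ differ by at most $2L|y|$. So $|\mathcal L|\le C|y|\sum_{k\le\tau}(1+|\xi_k|)$. By Minkowski's inequality, Hölder's inequality and (9),
$$\big(\mathbb E_y|g_0|^2\mathcal L^2\big)^{1/2}\le C|y|\sum_k\mathbb P_y(\tau\ge k)^{1/4}\le C|y|.$$
Cauchy–Schwarz and $|g_0-\xi_0|\le L|y|$ prove (10).

*Step 3: Fisher information.* Each $p_k^{J_t}(x)$ is a positive Gaussian integral, continuously differentiable in $t$. Let
$$I_t=\int\sum_k\frac{(\partial_tp_k^{J_t})^2}{p_k^{J_t}}\,\pi_0\,dx.$$
By duality, $\sqrt{I_t}$ is the supremum of $\partial_t\mathbb Ef(X,\tau)$ over bounded $f$ that are supported on finitely many values of $\tau$ and have $\mathbb Ef^2\le1$ at the given $t$. Differentiating $\Lambda_X$ gives
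$$
\partial_t\mathbb Ef=\sigma^{-2}\sum_{k\ge0}\mathbb E\big[\mathbf 1_{\tau\ge k}\,\langle\nabla W(\theta_k),\xi_k\rangle\,f(X,\tau)\big].
$$

In term $k$, condition on $X,\xi_0,\dots,\xi_{k-1}$. Only $|\theta_k|\le h$ contributes. By the Markov property, (10) and Cauchy–Schwarz, this term has absolute value at most
$$C\varepsilon h^{s}\,\mathbb P(\tau\ge k,\ |\theta_k|\le h)^{1/2}.$$
For $k=0$, the probability is at most $Ch^N$ by A4. For $k\ge1$, the Gaussian transition density is bounded, so the probability is at most $Ch^N\mathbb P(\tau\ge k-1)\le Ch^N\varrho^k$, by (9) and A4. Summing over $k$,
$$I_t\le C\varepsilon^2h^{2s+N}=C\varepsilon^2/n.$$

*Step 4: Testing.* The squared Hellinger distance for one observation satisfies
$$
H^2=\int\sum_k\Big(\sqrt{p_k^{J_1}}-\sqrt{p_k^{J_0}}\Big)^2\pi_0\,dx\le\frac14\int_0^1I_t\,dt\le\frac{C\varepsilon^2}n .
$$
The total variation distance between the laws of the two samples is at most $\sqrt{2n}\,H$. This is at most $1/2$ for small $\varepsilon$.

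Le Cam's two-point bound [14, Ch. 2] states that two hypotheses at distance $d$, whose sample laws have total variation distance $\mathrm{TV}$, force a maximal risk of at least $d(1-\mathrm{TV})/4$. Taking $d=c\varepsilon h^s$ proves the theorem. ∎

### E. Proof of Proposition 1

(i) Use polar coordinates $x=\rho\omega$. Fix a nonconstant smooth function $u$ on the unit sphere. Fix a smooth $\chi$ supported in $[1/2,2]$, with $\chi(1)=0$ and $\chi'(1)=1$. Put
$$
T=\log\rho+\chi(\rho)\Big[\big(1-\varepsilon^2|\nabla u(\omega)|^2\big)^{-1/2}-1\Big].
$$
For small $\varepsilon$ we have $\partial_\rho T>0$, so each flow line of $\nabla T$ crosses the unit sphere exactly once. Integrating along these lines, solve
$$\langle\nabla T,\nabla U_\pm\rangle=1,\qquad U_\pm=\tfrac12\pm\varepsilon u\ \text{ on }\{\rho=1\}.$$

At $\varepsilon=0$ the solution is $\rho^2/2$. By smooth dependence, $U_\pm-\rho^2/2$ is $O(\varepsilon)$ in $C^2(\{1/4\le\rho\le3\})$. For $\rho\ge2$, this difference does not depend on $\rho$. Multiply it by a smooth cutoff that is zero for $\rho\le1/4$ and one for $\rho\ge1/2$, and add back $\rho^2/2$. This gives smooth $J_\pm$ with $\nabla^2J_\pm=I+O(\varepsilon)$ uniformly.

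On the unit sphere $T=0$, so $\nabla T$ is radial there, and
$$|\nabla J_\pm|^2=(1-\varepsilon^2|\nabla u|^2)+\varepsilon^2|\nabla u|^2=1.$$
Also $\partial_\rho|\nabla J_\pm|^2=2\rho(1+O(\varepsilon))>0$. So both stopping sets equal $B_1$. Outside $B_1$, $T$ decreases at unit rate along both gradient flows. Hence $T_{J_+}=T_{J_-}=T$ there. Finally, $J_+-J_-=2\varepsilon u$ on the unit sphere, so by continuity it is nonconstant outside $B_1$.

(ii) Since $\nabla J$ is a diffeomorphism, $\partial\Omega$ is a smooth closed curve. Strong convexity makes the flow cross it transversally. So $T=T_J$ is smooth on the closure of the exterior of $\Omega$.

Every smooth strongly convex $J'$ with this run time has the same stopping set, and satisfies $\langle\nabla T,\nabla J'\rangle=1$ on that closure. On $\partial\Omega$ the vector $\nabla T$ is normal, so $J$ and $J'$ have equal normal derivatives. Both gradients have norm one there, so the tangential derivatives agree in absolute value. Their zeros are simple, so their ratio extends continuously around the curve. Thus $J'=\pm J+\text{const}$ on $\partial\Omega$, with a single sign.

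Every flow line of $-\nabla T$ in the exterior reaches $\partial\Omega$, because $J$ decreases along it at unit rate and has compact sublevel sets. The boundary values and the equation $\langle\nabla T,\nabla J'\rangle=1$ therefore determine $J'$ outside $\Omega$. ∎
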